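# The Exact Cost of Uniform Scheduling in Six-Team Bipartite Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

When two sports leagues play each other, the simplest schedules are *uniform*: in each time slot, one league hosts every game. In introducing the Bipartite Traveling Tournament Problem, Hoshino and Kawarabayashi asked how much extra travel uniformity can cause for six teams in the plane, and whether a distance-optimal schedule for six such teams can need more than 27 trips.

We answer both questions. For six teams in the plane, or in any Euclidean space, the best uniform schedule is at most $\frac12+\frac1{\sqrt3}=1.07735\ldots$ times as long as the best schedule, and an isosceles trapezoid attains this constant. For six teams in an arbitrary metric, the sharp constant is $\frac76$, and some optimal schedule has at most 27 trips. We also treat $2n$ teams in a metric, where $n\ge 60$ is a multiple of six. There, insisting on the fewest trips multiplies the optimal distance by at most $\frac43$, and this too is sharp.

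## 1. Introduction

Suppose that two leagues of three teams arrange a tournament in which every team visits each opponent from the other league. A natural arrangement is for one league to spend three days on the road and then three days at home. This schedule is uniform, and it makes as few trips as possible. However, it need not cover the least distance, since one extra journey home may allow several other teams to visit their opponents in a better order.

The task of minimizing distance is the *Bipartite Traveling Tournament Problem (BTTP)* of Hoshino and Kawarabayashi (2011), an inter-league version of the Traveling Tournament Problem (Easton, Nemhauser, & Trick, 2001). Its restriction to uniform schedules is called *BTTP\**. Hoshino and Kawarabayashi proved both problems NP-complete, and used a uniform schedule to come within 3.8% of a lower bound for the National Basketball Association.

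Their paper ends with several questions. Writing $D$ and $D^*$ for the two optimal distances, Problem 3 asks for the least $c$ such that $D^*\le cD$ for all six-point configurations in the plane. They report an example in which dropping uniformity saves 2.39%. Problem 5 asks how many trips an optimal schedule can require. For six teams they found an example with 27 trips and saw none with more in 100000 random trials, but left the upper bound unproved.

Later research has focused on approximation algorithms (Hoshino & Kawarabayashi, 2013), reaching the ratio $\frac32+\varepsilon$ (Zhao & Xiao, 2024). Trip minimization has also been studied within a single league (Urrutia & Ribeiro, 2006); see the survey by Van Bulck, Yang, Goossens, and Trick (2026). We know of no later progress on the two questions above.

In this paper we solve Problem 3, and we solve Problem 5 for six teams. The main idea is to identify what prevents a schedule from being made uniform for free, and to bound the cost of each obstruction using only four of the six venues. Our proofs need no computer search.

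In Section 2, we give definitions and present the extremal example. In Section 3, we prove that $c=\frac12+\frac1{\sqrt3}$, and that the constant becomes $\frac76$ for general metrics. In Section 4, we prove the bound of 27 trips. In Section 5, we compare trips with distance in large leagues, and in Section 6, we list open problems.

## 2. Definitions

Let $X$ and $Y$ be leagues of $n$ teams each. We write $uv$ for the distance between the venues of teams $u$ and $v$. Distances always form a *metric*: they are symmetric and satisfy the triangle inequality. Different teams may be at distance zero.

A *schedule* has $2n$ time slots, each matching the teams of $X$ with those of $Y$, subject to three conditions:

(a) *at-most-three*: no team has four consecutive home games or four consecutive road games.

(b) *no-repeat*: no two teams meet in consecutive slots.

(c) *each-venue*: every team visits each team of the other league exactly once.

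Teams start and finish at home, and travel directly between consecutive venues. Each move from one team's venue to another's is a *trip*, so a road trip with $g$ games contributes $g+1$ trips. The *cost* of a schedule is its total distance. Let $D$ be the least cost of a schedule, and $D^*$ the least cost of a uniform schedule.

Until Section 5 we take $n=3$, with $X=\{x_0,x_1,x_2\}$ and $Y=\{y_0,y_1,y_2\}$. A *link* of a team is an unordered pair of opponents that it visits in consecutive slots. Team $t$ travels

$$2\sum_{u}tu\;-\sum_{\text{links }\{u,v\}}(tu+tv-uv),\tag{1}$$

where the first sum is over its opponents. A schedule with $\ell$ links has $36-\ell$ trips.

A team with two links takes a three-game road trip, and we call the second opponent on that trip its *middle*. If $t$ has opponents $i,j,k$, then moving its middle from $j$ to $k$ changes its distance by

$$tj-tk+ik-ij.\tag{2}$$

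A *plan* assigns at most two links to each team, whether or not a schedule realizes them. Its cost is given by (1). One plan is *contained* in another if the second is obtained by adding links. By the triangle inequality, adding links never increases the cost.

In a given plan, we call a league

- *regular* if links can be added so that its teams have three distinct middles;
- *paired* if its three teams share a link;
- *doubled* if it is not paired and two of its teams have the same middle.

Hall's theorem, applied to the possible middles of the three teams, shows that exactly one of these holds. If a league is doubled with repeated middle $b$, then its third team has no link containing $b$.

For distinct $P,p\in X$ and distinct $Q,q\in Y$, put

$$\alpha=PQ,\qquad \gamma=pq,\qquad \beta=Pq+pQ,\qquad \Delta=Pp+Qq.$$

The *defect* of these four teams is

$$\delta=\delta(P,p;Q,q)=\Delta-\max(\alpha+\gamma,\beta).$$

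It is unchanged by exchanging $P$ with $p$, or $Q$ with $q$.

| | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $x_0$ | $y_0$ | $y_1$ | $y_2$ | $\mathbf{y_0}$ | $\mathbf{y_1}$ | $\mathbf{y_2}$ |
| $x_1$ | $y_1$ | $y_2$ | $\mathbf{y_0}$ | $\mathbf{y_1}$ | $\mathbf{y_2}$ | $y_0$ |
| $x_2$ | $\mathbf{y_2}$ | $\mathbf{y_0}$ | $y_1$ | $y_2$ | $y_0$ | $\mathbf{y_1}$ |
| $y_0$ | $\mathbf{x_0}$ | $x_2$ | $x_1$ | $x_0$ | $\mathbf{x_2}$ | $\mathbf{x_1}$ |
| $y_1$ | $\mathbf{x_1}$ | $\mathbf{x_0}$ | $\mathbf{x_2}$ | $x_1$ | $x_0$ | $x_2$ |
| $y_2$ | $x_2$ | $\mathbf{x_1}$ | $\mathbf{x_0}$ | $\mathbf{x_2}$ | $x_1$ | $x_0$ |

Table 1: A schedule in which both leagues are paired. Home games are in bold.

To illustrate, place $x_0,x_1$ at $P$, place $y_1,y_2$ at $Q$, and place $x_2$ at $p$ and $y_0$ at $q$. The schedule in Table 1 then costs

$$2(3\alpha+\gamma+2\beta+\Delta).\tag{3}$$

Our extremal example is the isosceles trapezoid

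$$P=(-1,0),\quad Q=(1,0),\quad p=(3-\sqrt3,\,h),\quad q=(\sqrt3-3,\,h),\qquad h^2=12-4\sqrt3.$$

Its parallel sides are $\alpha=2$ and $\gamma=6-2\sqrt3$. Its legs have length $4-\sqrt3$, and its diagonals have length $3\sqrt3-2$. Hence (3) equals $48$, and $\delta=8\sqrt3-12$.

Table 1 also bears on the earlier example of Hoshino and Kawarabayashi (2011, Figure 4). The bounds listed there correspond to $PQ=pQ=a$, $Pq=pq=c$, $Pp=2a$ and $Qq=b$, where $a^2+b^2=c^2$. For these distances (3) gives $14a+2b+6c$, which is below the value $15a+3b+5c$ reported as optimal.

## 3. Theoretical Results

The main theorem follows from five lemmas. Let $\operatorname{per}X$ and $\operatorname{per}Y$ be the perimeters of the two leagues. Let $S$ be the sum of the nine inter-league distances, and $M$ the maximum weight of a perfect matching between $X$ and $Y$.

**Lemma 1.** *We have $D^*=2(\operatorname{per}X+\operatorname{per}Y+S-M)$, and this is attained by a schedule with 24 trips. Every plan in which both leagues are regular costs at least $D^*$.*

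*Proof.* If the teams of $X$ have distinct middles, then together they travel $2\operatorname{per}Y+S-W$, where $W\le M$ is the weight of the matching that joins each team to its middle. The same holds for $Y$. So the stated value is a lower bound for every plan with two regular leagues.

In a uniform schedule both leagues are regular. Indeed, if the three road slots of a league are consecutive, then its middles are distinct. Otherwise it has no middles, and all its links use the same two slots. Its three teams have three different hosts in the first of these slots, so they cannot share a link.

Finally, split the nine inter-league pairs into perfect matchings $A,B,C$, with $B$ of weight $M$. Playing $ABCABC$, with $X$ on the road in the first three slots, attains the bound. □

In the four-point configurations of Section 2, we have $\operatorname{per}X+\operatorname{per}Y=2\Delta$, $S=4\alpha+2\beta+\gamma$ and $M=\alpha+\max(\alpha+\gamma,\beta)$. Therefore

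$$D^*=2(3\alpha+\gamma+2\beta+\Delta)+2\delta.\tag{4}$$

To display a plan, we name opponents by their indices. We write $[j]$ for a team with middle $j$, we write $ij$ for a team whose only link is $\{i,j\}$, and we use a dash for a team with no link. A *renaming* permutes the teams within each league and may exchange the leagues.

| | $x_0$ | $x_1$ | $x_2$ | $y_0$ | $y_1$ | $y_2$ |
|---|---|---|---|---|---|---|
| $\Pi_1$ | [1] | 12 | [1] or [2] | [0] or [1] | [0] | 01 |
| $\Pi_2$ | [2] | 12 | [1] | [2] | [2] | 01 |
| $\Pi_3$ | [0] | 12 | [0] | [2] | [2] | 01 |

Table 2: Three types of plan with no regular league.

**Lemma 2.** *The plan of every schedule has the following properties.*

(i) *If a league is paired with common link $\{b,b'\}$, then $b$ or $b'$ has at most one link. If $b$ is the middle of all three teams, then $b$ has at most one link.*

(ii) *If neither league is regular, then after renaming, the plan is contained in one from Table 2.*

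The proof appears in Appendix A. We next show that, apart from $\Pi_1$, uniformity costs at most one defect.

**Lemma 3.** *Let $\Phi$ be a schedule whose plan is not contained in a plan of type $\Pi_1$ under any renaming. Then either $D^*\le\operatorname{cost}(\Phi)$, or $D^*\le\operatorname{cost}(\Phi)+\delta$ for the defect $\delta$ of some four teams.*

*Proof.* By Lemma 1, it suffices to bound the cost of changing the plan so that both leagues become regular. If they already are, we are done.

First consider a doubled league. Let $u$ be one of its two teams with middle $b$, let $z$ be its third team, and let $b',q$ be the other opponents. Move the middle of $u$ to $q$, and give $z$ the middle $b'$. Team $z$ loses no link and gains $\{b,b'\}$. By (1) and (2), the cost increases by at most

$$(ub-uq+b'q-bb')-(zb+zb'-bb').$$

Since $b'$ and $q$ can be exchanged, the league can be made regular at an extra cost of at most

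$$ub-zb+b'q-\max(uq+zb',\,ub'+zq).\tag{5}$$

By Lemma 2(ii), there are four cases up to renaming.

*Case 1: $X$ is doubled and $Y$ is regular.* Since $ub-zb\le uz$, expression (5) is at most $\delta(u,z;b',q)$.

*Case 2: $X$ is paired and $Y$ is regular.* Let $\{b,b'\}$ be the common link and $q$ the third team of $Y$. Add links so that every team of $X$ has a middle, making these middles not all equal unless they already were. Let $b$ be the more frequent middle.

By Lemma 2(i), some $v\in\{b,b'\}$ has at most one link, and we can take $v=b$ if the middles are all equal. Completing $Y$ to distinct middles gives $v$ a new link $\{u,w\}$, which saves $vu+vw-uw$. We claim that $X$ can be made regular at an extra cost

$$g\le vu+vw+b'q-uq-wb'.\tag{6}$$

- Suppose all middles are $b$, so $v=b$. Move the middle of $u$ to $q$ and that of $w$ to $b'$. Then $g=(ub-uq+b'q-bb')+(wb-wb'+b'q-bq)$, and (6) follows from $b'q\le bb'+bq$.
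- Suppose the middles are not all equal and $u$ has middle $b$. Move it to $q$. Then $g=ub-uq+b'q-bb'$, and (6) reads $ub+wb'-bb'\le vu+vw$. This is a triangle inequality for either value of $v$.
- Suppose $u$ has middle $b'$, so $w$ has middle $b$. Move the middle of $u$ to $q$ and that of $w$ to $b'$. Then $g=ub'+wb-bb'+b'q-uq-wb'$, and (6) reads $ub'+wb-bb'\le vu+vw$. Again this holds for either $v$.

The net increase is thus at most $uw+b'q-(uq+wb')$. The same argument applies with $u$ and $w$ exchanged, and the better of the two bounds is $\delta(u,w;b',q)$.

In the remaining cases we first add links to reach $\Pi_2$ or $\Pi_3$. Applying (5) with $u=y_1$, $z=y_2$ and $b=x_2$, we can make $Y$ regular at an extra cost

$$g_Y\le x_2y_1-x_2y_2+x_0x_1-\max(x_0y_1+x_1y_2,\;x_1y_1+x_0y_2).\tag{7}$$

*Case 3: the plan is $\Pi_2$.* We can make $X$ regular in two ways. Giving $x_1$ the middle $y_0$ costs

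$$y_0y_1+y_0y_2-y_1y_2-2\,x_1y_0\;\le\; y_0y_1-y_1y_2-x_1y_0+x_1y_2.$$

Moving the middle of $x_0$ to $y_0$ and giving $x_1$ the middle $y_2$ costs at most

$$y_0y_1-y_1y_2-x_0y_0+x_0y_2.$$

Add (7) to each, using the first and second term of the maximum respectively, together with $x_2y_1-x_2y_2\le y_1y_2$. The two totals are at most

$$x_0x_1+y_0y_1-(x_1y_0+x_0y_1)\quad\text{and}\quad x_0x_1+y_0y_1-(x_0y_0+x_1y_1).$$

The smaller of these is $\delta(x_0,x_1;y_0,y_1)$.

*Case 4: the plan is $\Pi_3$.* By (5) with $u=x_2$, $z=x_1$ and $b=y_0$, we can make $X$ regular at a cost of at most $x_2y_0-x_1y_0+y_1y_2-x_2y_1-x_1y_2$. Adding (7) gives

$$\delta(x_0,x_1;y_1,y_2)+(x_2y_0-x_2y_2-x_1y_2-x_1y_0),$$

and the last bracket is at most zero. □

For $\Pi_1$ the loss can be two defects, as (4) shows. In this case we prove that the worst configurations have only four venues.

**Lemma 4.** *Suppose the plan of $\Phi$ is contained in a plan of type $\Pi_1$, and let $0\le\lambda\le1$. With $P=x_1$, $p=x_2$, $Q=y_2$ and $q=y_0$,*

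$$D^*-(1+\lambda)\operatorname{cost}(\Phi)\le 2\delta-2\lambda(3\alpha+\gamma+2\beta+\Delta).$$

*Proof.* Put $a=x_0$ and $b=y_1$. In $\Pi_1$, the teams $a,P,p$ travel

$$K_X=(aQ+bQ+bq+aq)+(bP+bQ+\alpha+2\,Pq)+(bQ+\gamma+T),$$

where $T=bq+pQ$ if $p$ has middle $b$, and $T=bp+Qq$ if $p$ has middle $Q$. Leave $a$ unchanged, and give $P$ and $p$ the middles $Q$ and $q$ in the cheaper order. Then $X$ is regular and travels

$$U_X=(aQ+bQ+bq+aq)+bP+bp+bQ+bq+2\,Qq+\min(\alpha+\gamma,\beta).$$

Type $\Pi_1$ is preserved by exchanging $a,P,p$ with $b,Q,q$, so there are corresponding expressions $K_Y$ and $U_Y$. By Lemma 1,

$$D^*-(1+\lambda)\operatorname{cost}(\Phi)\le E:=U_X+U_Y-(1+\lambda)(K_X+K_Y).$$

The point $b$ enters each of $K_Y$ and $U_Y$ only through $bP+bp$. Hence the terms of $E$ involving $b$ are

$$-(1+3\lambda)\,bQ-2\lambda\,bP-2\lambda\,br+(1-\lambda)\,br',$$

where $\{r,r'\}=\{p,q\}$ and $br$ is the term appearing in $T$.

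Now replace $b$ by $Q$. The first term increases by $(1+3\lambda)\,bQ$. Each of the other three distances changes by at most $bQ$, and the absolute values of their coefficients sum to $1+3\lambda$. So $E$ does not decrease. By symmetry, neither does it decrease when we replace $a$ by $P$.

After both replacements, $K_X+K_Y$ equals (3) and $U_X+U_Y$ equals the right side of (4). The lemma follows. □

**Lemma 5.** *Any four points $P,p,Q,q$ of a Euclidean space satisfy*

$$\Delta^2+(\gamma-\alpha)^2\le(\alpha+\gamma)^2+\beta^2.$$

*Proof.* We have

$$(Pp)^2+(Qq)^2-(Pq)^2-(pQ)^2=2\langle P-Q,\,q-p\rangle\le2\alpha\gamma.$$

Ptolemy's inequality, which holds in every inner product space (see Simon & Volkmann, 1995), states that $Pp\cdot Qq\le\alpha\gamma+Pq\cdot pQ$. Adding twice this inequality gives $\Delta^2\le\beta^2+4\alpha\gamma$, which is the claim. □

**Theorem 1.** *For six teams in a Euclidean space,*

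$$D^*\le\left(\tfrac12+\tfrac1{\sqrt3}\right)D,$$

*and equality is attained in the plane. For six teams in any metric, $D^*\le\frac76D$, and equality is attained.*

*Proof.* Let $\Phi$ be an optimal schedule. Each team travels at least the perimeter of the other league, and a perimeter is at least twice any side. So $D\ge6\Delta$ for every choice of four teams.

Consider the Euclidean case, and put $\lambda=\frac1{\sqrt3}-\frac12$. By Lemma 5, $\max(\alpha+\gamma,\beta)\ge\Delta/\sqrt2$. Thus every defect satisfies

$$\delta\le\left(1-\tfrac1{\sqrt2}\right)\frac D6\le0.049\,D\le\lambda D.$$

This settles all schedules covered by Lemma 3.

For the remaining schedules, Lemma 4 shows that it suffices to prove $\delta\le\lambda(3\alpha+\gamma+2\beta+\Delta)$. Let $\mu$ be the larger and $\nu$ the smaller of $\alpha+\gamma$ and $\beta$. The required inequality rearranges to

$$(1-\lambda)\Delta+\lambda(\gamma-\alpha)\le\mu+2\lambda(\mu+\nu).\tag{8}$$

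Our $\lambda$ satisfies $12\lambda^2+12\lambda=1$, which is equivalent to $(1-\lambda)^2+\lambda^2=(1+4\lambda)^2/2$. By Cauchy–Schwarz and Lemma 5, the left side of (8) is at most

$$(1+4\lambda)\sqrt{(\mu^2+\nu^2)/2}.$$

This is a convex function of $\nu\in[0,\mu]$. It equals the right side of (8) at $\nu=\mu$, and it is at most $\mu$ at $\nu=0$. Since the right side is affine in $\nu$, (8) follows.

For the trapezoid of Section 2, Table 1 costs 48, while (4) gives $D^*=24+16\sqrt3$. The ratio is $\frac12+\frac1{\sqrt3}$.

In a general metric, the triangle inequality gives

$$\Delta\le2\alpha+\beta\quad\text{and}\quad\Delta\le\alpha+\gamma+\beta\le2\mu.$$

So every defect is at most $\Delta/2\le D/12$, which settles the schedules covered by Lemma 3. The same inequalities give $5\Delta\le3\alpha+\gamma+2\beta+6\mu$. This is precisely $\delta\le\frac16(3\alpha+\gamma+2\beta+\Delta)$, so Lemma 4 with $\lambda=\frac16$ settles the rest.

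For equality, let $P,Q,p,q$ be consecutive corners of a unit square with Manhattan distances. Then (3) equals 24 and (4) equals 28. □

Since $D$ and $D^*$ vary continuously with the distances, neither constant can be lowered by requiring six distinct venues.

## 4. The Number of Trips for Six Teams

If all venues coincide, then every schedule is optimal, so a bound on trips must allow for ties. We let $f(n)$ be the least number such that every planar instance has *some* optimal schedule with at most $f(n)$ trips. The following lemma is proved in Appendix A.

**Lemma 6.** *If a six-team schedule has at most eight links and some league is not regular, then its plan is contained in the plan of a schedule with at least nine links.*

**Theorem 2.** *For six teams in any metric, some optimal schedule has at most 27 trips. If $tu+tv>uv$ for every team $t$ and all distinct opponents $u,v$ of $t$, then every optimal schedule has at most 27 trips.*

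*Proof.* A schedule with 28 or more trips has at most eight links. If both leagues are regular, add links to obtain distinct middles. By Lemma 1, some schedule with 24 trips costs no more than the resulting plan. Otherwise, Lemma 6 lets us add links to obtain a schedule with at most 27 trips.

In both cases at least one link is added. By (1), the cost does not increase, and under the additional hypothesis it strictly decreases. □

Hoshino and Kawarabayashi (2011, Section 2) showed by computer search that every optimal schedule has 27 trips when $X=\{(8,0),(9,0),(0,4)\}$ and $Y=\{(6,1),(0,7),(3,5)\}$. Together with Theorem 2, this gives $f(3)=27$.

Theorem 2 also explains their simulation. If six planar points are drawn from a joint density, then almost surely no three are collinear. So the probability that an optimal schedule has 28 or more trips is exactly zero.

## 5. Larger Leagues

When $n$ is a multiple of three, each team makes at least $4n/3$ trips, so every schedule has at least $8n^2/3$. For $n=3$, Lemma 1 and Theorem 1 show that this minimum can be reached while losing a factor of at most $\frac76$. We now find the corresponding factor for large leagues.

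Let $ILB_t$ be the least distance in which team $t$ can visit all its opponents, using road trips of at most three games. Clearly $D\ge\sum_t ILB_t$. The construction below extends the triplet schedules of Hoshino and Kawarabayashi (2011) from triangles to longer cycles; cycle packings were also used by Zhao and Xiao (2024). It proves existence only, and is not a polynomial-time algorithm.

**Theorem 3.**

(i) *Let $n\ge57$ be a multiple of three. In every metric, some uniform schedule with $8n^2/3$ trips costs at most $\frac43\sum_t ILB_t\le\frac43D$.*

(ii) *For each even $n$, there is a metric in which every optimal schedule has exactly $3n^2$ trips, and every schedule with $3n^2-m$ trips costs at least $(1+m/n^2)D$.*

*In particular, if $n\ge60$ is a multiple of six, then the factor $\frac43$ in (i) is best possible.*

*Proof.* (i) Let $C_X$ be the least total length of a cover of $X$ by disjoint cycles, all but at most one of which are triangles. Every cycle in such a cover has a multiple of three vertices. For $y\in Y$, put $R_y=\sum_{x\in X}xy$. We claim that

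$$R_y+C_X\le2\,ILB_y.\tag{9}$$

Take road trips attaining $ILB_y$. Turn each three-game trip $u,v,w$ into a triangle. If the trip has length $\ell$, then it contributes $\ell+yv+uw\le2\ell$ to the left side. Concatenate the shorter trips, if there are any, and shortcut them into one cycle. Their total length bounds both this cycle and their contribution to $R_y$. This proves (9).

Orient an optimal cover and let $s$ be its successor map. Cut the cycles into $k=n/3$ triples $(e_l,se_l,s^2e_l)$, where $l\in\mathbb Z_k$, numbered consecutively along each cycle. There is a set $E_X\subseteq\mathbb Z_k$ of size at most three such that $e_l,se_l,\dots,s^4e_l$ always lie in triples with indices in $l+E_X$. It consists of $0$, $1$ and the step that closes the long cycle. Do the same for $Y$.

Fix $\rho\in\{0,1,2\}$ and $c\in\mathbb Z_k$, and let $0\le j<k$. In slots $6j+1,6j+2,6j+3$, member $r$ of triple $i$ of $Y$ visits

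$$s^{o}e_{i+j},\quad s^{o+1}e_{i+j},\quad s^{o+2}e_{i+j},\qquad o=(r+\rho)\bmod3.$$

In the next three slots, triple $l$ of $X$ travels in the same way, starting from triple $l-j-c$ of $Y$. Each slot is a perfect matching, and *each-venue* and *at-most-three* hold.

In any game, subtract the index of the triple of $Y$ from that of the triple of $X$. The result lies in $j+E_X$ in the first three slots, and in $j+c-E_Y$ in the next three. So *no-repeat* holds whenever $c\notin\{0,1\}+E_X+E_Y$. Such a $c$ exists because $k>18$.

Averaged over $\rho$, team $y$ travels $\frac23(R_y+C_X)$, which is at most $\frac43ILB_y$ by (9). The same holds for each team of $X$, so some $\rho$ gives the required schedule.

(ii) Divide each league into pairs. Let the distance be $0$ within a pair, $2$ between other teams of the same league, and $1$ between the leagues. Suppose a schedule has $N_g$ road trips with $g$ games. Then $N_1+2N_2+3N_3=2n^2$, and so

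$$\text{cost}\ge2N_1+2N_2+4N_3=2n^2+N_1+N_3,\qquad \text{trips}=3n^2+\tfrac12(N_1-N_3).$$

The cost $2n^2$ is attained as follows. In the $j$th group of four slots, pair $i$ of $X$ visits pair $i+j$ of $Y$, with indices modulo $n/2$. The same games are then played in the same order with the venues reversed.

Hence $D=2n^2$, and every optimal schedule has $N_1=N_3=0$. A schedule with $3n^2-m$ trips has $N_3\ge2m$, and so costs at least $2n^2+2m$. Taking $m=n^2/3$ gives the final statement. □

## 6. Conclusion

For six teams in the plane, uniformity adds at most about 7.74% to the total distance, and 27 trips always suffice for an optimal schedule. For $n>3$, we have not determined how many trips an optimal schedule can need. The value $3n^2$ appears in both Theorem 2 and Theorem 3, which suggests our first question.

**Problem 1.** *Does every metric instance with $n\ge2$ have an optimal schedule with at most $3n^2$ trips?*

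The metric in Theorem 3(ii) is not planar for large $n$, so the answer in the plane may be smaller.

**Problem 2.** *Is $f(n)=\frac83n^2+o(n^2)$?*

## Appendix A.

We first describe all six-team schedules, and then prove Lemmas 2 and 6. The description is consistent with the count of $60\times2^9$ schedules given by Hoshino and Kawarabayashi (2011).

The six perfect matchings between $X$ and $Y$ form two classes of three. Two distinct matchings are disjoint exactly when they belong to the same class. By *no-repeat* and *each-venue*, a schedule therefore uses the three matchings of one class twice each. After renaming, these are

$$A=\{\{x_i,y_i\}\},\qquad B=\{\{x_i,y_{i+1}\}\},\qquad C=\{\{x_i,y_{i+2}\}\},$$

with indices modulo 3. The opponents in $A,B,C$ have indices $012$, $120$, $201$ for $x_0,x_1,x_2$, and $021$, $102$, $210$ for $y_0,y_1,y_2$.

The renamings $x_i\mapsto x_{\epsilon i}$, $y_j\mapsto y_{\epsilon j+s}$, with $\epsilon=\pm1$, realize all permutations of $A,B,C$. So the order of play may be taken to be $ABCABC$, $ABCACB$, $ABCBAC$, $ABCBCA$ or $ABACBC$. Reversing time preserves the plan and turns the third order into the second, up to renaming. Four *timetables* remain.

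The *state* of a team is a string of three digits, recording whether it is on the road in the first or the second occurrence of $A$, $B$ and $C$. Opponents have opposite digits in the matching where they meet. The states of $x_0,x_1,x_2$ can be chosen freely, since *at-most-three* is automatic. Table 3 gives the links in each state, naming opponents by their matchings.

| Timetable | 111 | 112 | 121 | 122 | 211 | 212 | 221 | 222 |
|---|---|---|---|---|---|---|---|---|
| I: $ABCABC$ | [B] | AB | – | BC | [C] | – | [A] | [B] |
| II: $ABCACB$ | [B] | AB | – | BC | [C] | AC | AC | [C] |
| III: $ABCBCA$ | [B] | AB | BC | BC | BC | AC | BC | [C] |
| IV: $ABACBC$ | AB | AB | BC | BC | [A] | AB | [C] | BC |

Table 3: The links of a team in each state.

Adding 1 to every index preserves each matching, as does the exchange $x_i\leftrightarrow y_{-i}$. Timetable I also has a *mirror* symmetry: reverse time, and exchange $x_0\leftrightarrow x_1$ and $y_1\leftrightarrow y_2$. This reverses each state and swaps the digits 1 and 2.

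**A paired league.** We may assume that it is $X$, with common link $\{y_1,y_2\}$. Then $x_0,x_1,x_2$ have the links $BC,AB,AC$ respectively. Table 4 lists the possibilities allowed by Table 3, with a dot for a free digit. Only the mirror image of row 1 is omitted. In each row the state of $y_0$ is arbitrary. Its digits are opposite to the first digit of $x_0$, the second of $x_2$ and the third of $x_1$.

| Row | Timetable | State of $x_0$ | State of $x_1$ | State of $x_2$ | Links of $y_1$ | Links of $y_2$ |
|---|---|---|---|---|---|---|
| 1 | I | ·11 | 11· | 2·1 | [0] | 01 |
| 2 | I | ·11 | 22· | 2·1 | 02 | 12 |
| 3 | I | ·22 | 11· | 2·1 | – | – |
| 4 | II | ·11 | 11· | 2·1 | [2] | 01 |
| 5 | II | ·11 | 11· | 2·2 | 12 | 01 |
| 6 | II | ·22 | 11· | 2·1 | 12 | – |
| 7 | II | ·22 | 11· | 2·2 | [2] | – |
| 8 | III | ·11, ·21 or ·22 | 11· | 2·2 | 02 | 01 |
| 9 | IV | ·2· | ·1· | 2·1 | 01 | 01 |

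Table 4: The schedules in which $X$ is paired.

**A doubled league.** We may assume that it is $X$, with repeated middle $y_0$. This middle is $[A]$ for $x_0$, $[C]$ for $x_1$ and $[B]$ for $x_2$. The third team has at most the link $\{y_1,y_2\}$.

Table 3 excludes timetable IV, and in II and III it forces the third team to be $x_0$. In I, the mirror symmetry lets us assume that the third team is $x_1$, or is $x_2$ in state 121. Table 5 lists the resulting schedules. Its last column is explained in the proof of Lemma 6.

| Timetable | States of $x_0,x_1,x_2$ | Links of $X$ | Links of $Y$ | Total | Contained in |
|---|---|---|---|---|---|
| I | 221, 211, 121 | [0], [0], – | 02, 01, [1] | 8 | $F_5$ (021, 210) |
| I | 221, 112, 111 | [0], 12, [0] | –, –, [1] | 7 | $F_6$ (012, 120) |
| I | 221, 121, 111 | [0], –, [0] | 12, –, – | 5 | $F_6$ (012, 120) |
| I | 221, 212, 111 | [0], –, [0] | –, 01, [1] | 7 | $F_6$ (012, 120) |
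| I | 221, 112, 222 | [0], 12, [0] | [2], [2], 01 | 10 | |
| I | 221, 121, 222 | [0], –, [0] | 02, [2], 12 | 8 | $F_3$ (210, 102) |
| I | 221, 212, 222 | [0], –, [0] | [2], [0], 01 | 9 | |
| II | 122, 211, 111 | 12, [0], [0] | [1], 01, 02 | 9 | |
| II | 121, 211, 111 | –, [0], [0] | [1], 01, [0] | 9 | |
| II | 122, 222, 111 | 12, [0], [0] | 01, 01, [0] | 9 | |
| II | 121, 222, 111 | –, [0], [0] | 01, 01, 02 | 7 | $F_6$ (120, 102) |
| III | 122, 222, 111 | 12, [0], [0] | 12, 01, 01 | 8 | $F_6$ (102, 102) |
| III | ·21, 222, 111 | 12, [0], [0] | 12, 01, 02 | 8 | $F_6$ (120, 102) |
| III | 211, 222, 111 | 12, [0], [0] | 12, 02, 02 | 8 | $F_6$ (120, 102) |

Table 5: The schedules in which $X$ is doubled.

*Proof of Lemma 2.* (i) In every row of Table 4, $y_2$ has at most one link. A team that is the middle of all three opponents cannot be at home in slot 1 or slot 6. It is on the road in both, so it has no three-game road trip.

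(ii) If both leagues are doubled, then only the fifth row of Table 5 is possible, and its plan is $\Pi_3$. Otherwise we may assume that $X$ is paired and use Table 4.

Suppose that $Y$ is also paired. Then $y_1$ and $y_2$ share a link, so we are in row 1 or 9, and that link is 01. For $y_0$ to have this link, its state must be 2·1. Hence the state of $x_0$ begins with 1 and that of $x_1$ ends with 2. By Table 3, $x_0$ has [1] or 12, and $x_1$ has 12. The plan is contained in one of type $\Pi_1$.

Suppose that $Y$ is doubled. Then $y_0$ and $y_1$ have the same middle. In row 1 this would make $Y$ paired, so we are in row 4 or 7, and $y_0$ has state 111. Then $x_0$ has [2], $x_1$ has 12, and $x_2$ has 12 or [1]. The plan is contained in $\Pi_2$. □

For Lemma 6 we use the seven schedules in Table 6, each of which has at least ten links.

| | Timetable | States of $x_0,x_1,x_2$ | Links of $X$ | Links of $Y$ |
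|---|---|---|---|---|
| $F_1$ | I | 111, 111, 211 | [1], [2], [1] | [2], [0], 01 |
| $F_2$ | I | 211, 111, 211 | [2], [2], [1] | 12, [0], 01 |
| $F_3$ | I | 111, 112, 211 | [1], 12, [1] | [0], [0], 01 |
| $F_4$ | I | 111, 112, 221 | [1], 12, [2] | [1], [0], 01 |
| $F_5$ | I | 211, 112, 221 | [2], 12, [2] | [2], [0], 01 |
| $F_6$ | II | 111, 111, 211 | [1], [2], [1] | [1], [2], 01 |
| $F_7$ | II | 211, 111, 211 | [2], [2], [1] | 12, [2], 01 |

Table 6: Seven schedules with at least ten links.

*Proof of Lemma 6.* For a doubled league, the last column of Table 5 covers every row with at most eight links. An entry $F\,(ijk,lmn)$ means that the plan is contained in that of $F$ after renaming $x_0,x_1,x_2$ as $x_i,x_j,x_k$ and $y_0,y_1,y_2$ as $y_l,y_m,y_n$.

For a paired league, we go through Table 4. In rows 2 and 3, the mirror symmetry lets us assume that $x_2$ has state 211, so that $y_0$ has state ·2·.

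*Row 1.* The teams $x_0,x_2,y_1,y_2$ have seven links between them. So $x_1$ has one link and $y_0$ has none, which forces $y_0$ to have state 121. The plan is contained in $F_2$.

*Row 2.* The teams other than $y_0$ have eight links, so $y_0$ has state 121. The plan is ([2], [2], [1]; –, 02, 12). It is contained in $F_6$ after exchanging $x_1\leftrightarrow x_2$ and $y_1\leftrightarrow y_2$.

*Row 3.* The plan is contained in $F_3$ if $y_0$ has state 221, and in $F_1$ if $y_0$ has state 121, 122 or 222.

*Rows 4–7.* The links of $x_1,x_2,y_1,y_2$ are contained in [2], [1], [2], 01 respectively.

- If the state of $y_0$ begins with 2, the plan is contained in $F_6$.
- If it is 121 or 122, the plan is contained in $F_7$.
- If it is 112, the plan is contained in $F_7$ after exchanging $x_0\leftrightarrow x_1$.
- If it is 111, then rows 4, 5 and 7 have nine links, and the plan in row 6 is contained in that of row 4.

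*Row 8.* Changing the last two digits of $x_0$ affects no other team's links. So we can give $x_0$ the state 111 or 222 without losing a link. There are now nine links unless $y_0$ has state 12· or 2·1. In those cases the plan is contained in $F_2$ or $F_1$ respectively.

*Row 9.* If $y_0$ has state 211 or 221, the plan is contained in $F_3$ or $F_4$ respectively. Otherwise $y_0$ has one link, determined by its second digit. Giving $x_0$ the state 221 and $x_1$ the state 211 then preserves every link and produces a schedule with nine links. □
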